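# Vanishing perturbations tolerated by golden ratio-based algorithms with inexact subgradients for split feasibility problems: an exact characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmad, Kumam and Seangwattana proved that two golden ratio-based relaxed algorithms converge strongly to the minimum-norm solution of a consistent split feasibility problem when their perturbations are $o(\beta_n)$, where $\beta_n$ is the regularization parameter. Keeping their other assumptions, we replace this hypothesis by two much weaker conditions. The predictor perturbations need only be $o(\sqrt{\beta_n})$ in mean square. The corrector perturbations need only cancel against weakly convergent sequences of locally bounded quadratic variation. These conditions suffice for exact subgradients and for subgradients with vanishing errors. They are also necessary, provided that the predictor perturbations tend to zero, subgradient errors are allowed, and the problem may be posed in a larger Hilbert space. For solution sets with an interior point and vanishing predictor perturbations, the exact condition is that of Kushner and Clark. Finally, for $\beta_n=(n+1)^{-b}$ with $0<b\le1$, orthogonal corrector perturbations of size $o(\beta_n^{3/4})$ are always tolerated, and this order is sharp even with exact subgradients.

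**Keywords:** Split feasibility problem; golden ratio algorithm; perturbation resilience; minimum-norm solution; strong convergence

**AMS 2020 Classification:** 47J25; 65K15; 90C25

## 1 Introduction

Let $\mathcal B:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces. Given closed convex sets $\mathcal C\subseteq\mathcal H_1$ and $\mathcal Q\subseteq\mathcal H_2$, the split feasibility problem of Censor and Elfving [1] asks for a point $u$ with

$$u\in\mathcal C,\qquad \mathcal Bu\in\mathcal Q. \tag{1}$$

Byrne's $\mathcal{CQ}$ algorithm [2] uses the projections onto both sets and a bound on $\|\mathcal B\|$. For sublevel sets, Yang [3] replaced $\mathcal C$ and $\mathcal Q$ by subgradient half-spaces $\mathcal C_n$ and $\mathcal Q_n$. Qu and Xiu [4] avoided $\|\mathcal B\|$ through a predictor-corrector step with a line search, and Dong et al. [5] used a monotone step length rule instead.

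Ahmad, Kumam and Seangwattana [8] combined these devices with the golden ratio averaging of Malitsky [6] and its alternating version [7]. With $g_n(u)=\frac12\|\mathcal Bu-P_{\mathcal Q_n}\mathcal Bu\|^2$, their iteration reads

$$\begin{aligned}
v_n&=(1-\xi_n)u_n+\xi_nv_{n-1},\\
h_n&=P_{\mathcal C_n}\big(v_n-\rho\tau_n\nabla g_n(v_n)+d_n\big),\\
m_n&=P_{\mathcal C_n}\big(v_n-\rho\tau_n\nabla g_n(h_n)+e_n\big),\\
u_{n+1}&=(1-\beta_n)m_n.
\end{aligned} \tag{2}$$

We call $d_n$ the predictor perturbation and $e_n$ the corrector perturbation. Theorem 1 of [8] treats constant $\xi_n$, and Theorem 2 treats $\xi_n$ alternating between $0$ and a constant. Both give strong convergence to the minimum-norm solution under hypotheses that include

$$\|d_n\|+\|e_n\|=o(\beta_n). \tag{3}$$

The inertial and conjugate gradient-like methods of [8] are all deduced from these two theorems.

Conditions on the size of the errors are the usual ones for Halpern-type methods. Xu [9] allowed summable errors, and Boikanyo and Moroşanu [10] allowed errors of order $o(\beta_n)$. Summable perturbations of projection methods are studied in [11], and recent quantitative results for inexact Halpern iterations appear in [12]. Le et al. [13] allow bounded nonsummable errors and obtain approximate solutions. Size conditions do not take cancellation into account. The condition of Kushner and Clark [14] does, and it is necessary and sufficient in classical stochastic approximation [15]. We shall see, however, that it does not suffice for (2).

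This raises the question of exactly which vector sequences (2) tolerates. We study it under the standing assumptions of [8], for arbitrary $\xi_n\in[0,\xi]$ with $\xi<1$, and we also allow subgradients with vanishing errors. Put $\bar e_n=(1-\xi_{n+1})e_n$. In the terminology of Section 2, our results are as follows.

1. Strong convergence holds if $\{\|d_n\|^2\}$ is *negligible* and $\{\bar e_n\}$ is *admissible* (Theorem 1). This contains both theorems of [8].
2. If $d_n\to0$, convergence holds for all problems whose solution set has an interior point exactly when $\{\bar e_n\}$ is negligible (Theorem 2).
3. If $d_n\to0$, both conditions in item 1 are necessary for convergence on all problems, when inexact subgradients are allowed and the space is enlarged by a copy of $L^2(\mathbb R)$ (Theorem 3).
4. For $\beta_n=(n+1)^{-b}$, $0<b\le1$, the sharp size of orthogonal corrector perturbations is $o(\beta_n^{3/4})$, even with exact subgradients (Theorem 4).

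To our knowledge, the admissibility criterion and the exponent $3/4$ are new. The proofs borrow Opial's comparison of two solutions [16], a last-index argument in the manner of Maingé [17], and Moreau's use of an interior point [18]. The counterexamples project along a slowly turning curve of unit vectors, a mechanism known from Hundal's example [19]; see also [20].

Section 2 introduces the classes of perturbations. Section 3 proves convergence, Section 4 proves necessity, and Section 5 treats oscillating and orthogonal perturbations. Section 6 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $t_+=\max\{t,0\}$. The projection onto a nonempty closed convex set $S$ is characterized by $P_Sx\in S$ and

$$\langle x-P_Sx,\,y-P_Sx\rangle\le0\qquad(y\in S); \tag{4}$$

see [21]. Throughout, $\{\beta_n\}\subset(0,1)$ satisfies $\beta_n\to0$ and $\sum\beta_n=\infty$. We also fix $\xi\in[0,1)$ and put $\alpha=1-\xi$.

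**Definition 1** For an interval $I=[l,k]$ of positive integers, put $\beta(I)=\sum_{n\in I}\beta_n$. We call $I$ a *window* if $\beta(I)\le1$. A statement holds for *late* intervals if it holds whenever $l$ is large enough.

- A sequence $\{x_n\}$ of vectors or scalars is *negligible* if, for each $\gamma>0$, we have $\|\sum_{n\in I}x_n\|\le\gamma$ for all late windows $I$.
- A nonnegative sequence is *moderate* if its sums over windows are bounded.

Negligibility is the Kushner–Clark condition on the time scale $\sum\beta_n$.

**Definition 2** A *test sequence* is a weakly convergent sequence $\{y_n\}$ for which $\{\|y_{n+1}-y_n\|^2\}$ is moderate. A sequence $\{x_n\}$ in a Hilbert space is *admissible* if $\{\langle x_n,y_n\rangle\}$ is negligible for every test sequence $\{y_n\}$.

Projecting test sequences shows that admissibility is unchanged when the space is enlarged. For $I=[l,k]$ we write

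$$|y|_I=\max_{n\in I}\|y_n\|+\Big(\sum_{n=l}^{k-1}\|y_{n+1}-y_n\|^2\Big)^{1/2},\qquad \operatorname{Var}_I(y)=\sum_{n=l}^{k-1}\|y_{n+1}-y_n\|.$$

Summation by parts gives

$$\Big|\sum_{n\in I}\langle x_n,y_n\rangle\Big|\le\max_{j\in I}\Big\|\sum_{n=l}^jx_n\Big\|\,\big(\|y_k\|+\operatorname{Var}_I(y)\big). \tag{5}$$

**Lemma 1**

(i) *Negligible sequences tend to zero and form a vector space. This space contains all sequences that are $o(\beta_n)$, are absolutely summable, or have the form $r_{n+1}-r_n$ with $r_n\to0$.*

(ii) *If $\{x_n\}$ is negligible and $\gamma>0$, then $\|\sum_Jx_n\|\le\gamma(1+\beta(J))$ for all late intervals $J$.*

(iii) *Suppose that $0\le w_n\to0$ and $w_{n+j}\le\xi w_n+p_n$ for large $n$, with $j\ge1$ fixed. If $\{p_n^2\}$ is negligible, so is $\{w_n^2\}$.*

(iv) *Let $\alpha_n\in[\alpha,1]$ and $r_{n+1}=(1-\alpha_n\beta_n)r_n+(1-\beta_n)x_n$. Then $r_n\to0$ if and only if $\{x_n\}$ is negligible.*

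**Proof** Part (i) is immediate, since singletons are windows.

For (ii), split $J$ greedily into windows. Two consecutive pieces have total $\beta$-length greater than $1$, so there are at most $1+2\beta(J)$ pieces.

For (iii), convexity gives $w_{n+j}^2\le\xi w_n^2+p_n^2/\alpha$. Hence $0\le\alpha w_n^2\le w_n^2-w_{n+j}^2+p_n^2/\alpha$, and the right side is negligible.

For (iv), suppose first that $r_n\to0$. Then $x_n\to0$ and $x_n=r_{n+1}-r_n+o(\beta_n)$, which is negligible. Conversely, let $\{x_n\}$ be negligible, so that $\{(1-\beta_n)x_n\}$ is negligible too. Solve the recursion on a window $I=[l,k]$. The weights $\prod_{i=n+1}^k(1-\alpha_i\beta_i)$ lie in $(0,1]$ and are monotone in $n$, so summation by parts gives

$$\|r_{k+1}\|\le \exp(-\alpha\beta(I))\|r_l\|+o(1)\qquad(l\to\infty).$$

Partition a tail of the integers into windows with $\beta(I)\ge1/2$. The estimate gives $r_n\to0$ along their left endpoints, and then along all indices. ∎

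The next lemma turns admissibility into a uniform estimate, by the contradiction argument familiar from Ehrling's lemma.

**Lemma 2** *Let $\{x_n\}$ be admissible. Then $\{x_n\}$ and $\{\|x_n\|^2\}$ are negligible. Moreover, for each $\gamma>0$ there are a finite-rank orthogonal projection $P$ and a constant $M$ such that*

$$\Big|\sum_{n\in I}\langle x_n,y_n\rangle\Big|\le\gamma|y|_I+M\max_{n\in I}\|Py_n\| \tag{6}$$

*for all late windows $I$ and all families $\{y_n\}_{n\in I}$. In particular, for some $M_0$ and all late windows,*

$$\Big|\sum_{n\in I}\langle x_n,y_n\rangle\Big|\le M_0|y|_I. \tag{7}$$

**Proof** We may work in the closed span of $\{x_n\}$, which is separable.

Let $I_j$ be windows with $\min I_j\to\infty$. Let $y^j$ be families on $I_j$ such that $|y^j|_{I_j}\le1$ and $y^j_n\rightharpoonup\bar y$ as $j\to\infty$, uniformly in $n\in I_j$. We claim that

$$\sum_{n\in I_j}\langle x_n,y^j_n\rangle\to0. \tag{8}$$

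Since $\sum\beta_n=\infty$, any subsequence of the $I_j$ can be thinned so that each window, enlarged by one index, meets at most one of them. Put $y_n=y_n^j$ on the remaining $I_j$ and $y_n=\bar y$ elsewhere. Then $y_n\rightharpoonup\bar y$, and the squared increments sum to at most $9$ on each window. So $\{y_n\}$ is a test sequence, and (8) follows.

Take for $y^j$ a constant unit vector in the direction of $\sum_{I_j}x_n$. Passing to weakly convergent subsequences and using (8), we see that $\{x_n\}$ is negligible.

Next, let $P_j$ be finite-rank orthogonal projections converging strongly to the identity. If (6) fails for some $\gamma$, there are windows $I_j\subset[j,\infty)$ and families $y^j$ with $|y^j|_{I_j}=1$ and

$$S_j:=\Big|\sum_{I_j}\langle x_n,y_n^j\rangle\Big|>\gamma+j\max_{I_j}\|P_jy_n^j\|.$$

The families $\tilde y^j=\gamma y^j/S_j$ satisfy $|\tilde y^j|_{I_j}\le1$ and $\|P_j\tilde y^j_n\|\le\gamma/j$, so they tend weakly to zero uniformly. Their pairings with $\{x_n\}$ have modulus $\gamma$, which contradicts (8). This proves (6) and (7).

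Finally, take $y_n=x_n$ in (6) and put $S=(\sum_I\|x_n\|^2)^{1/2}$. Then $S^2\le3\gamma S+M\max_I\|x_n\|$. Since $x_n\to0$ and $\gamma$ is arbitrary, $\{\|x_n\|^2\}$ is negligible. ∎

## 3 The golden ratio-based algorithm with admissible perturbations

Our assumptions on the problem and on the step length parameters are those of [8].

**Assumption 1**

(A1) The solution set $\Omega$ of (1) is nonempty. We write $z^*=P_\Omega0$.

(A2) $\mathcal C=\{c\le0\}$ and $\mathcal Q=\{q\le0\}$, where $c:\mathcal H_1\to\mathbb R$ and $q:\mathcal H_2\to\mathbb R$ are convex and weakly lower semicontinuous.

(A3) The subdifferentials $\partial c$ and $\partial q$ are everywhere nonempty and are bounded on bounded sets.

(A4) $\tau_1,\varepsilon,\rho>0$, $\rho\varepsilon<1$ and $\xi_n\in[0,\xi]$, with $\xi$ and $\{\beta_n\}$ as in Section 2.

**Algorithm 1** (Golden ratio-based algorithm with perturbations and inexact subgradients)

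*Initialization.* Choose $u_1,v_0\in\mathcal H_1$. For $n=1,2,\dots$, perform the following steps.

*Step 1.* Choose continuous affine functions $\hat c_n\le c$ and $\hat q_n\le q$ whose gaps satisfy

$$\Delta_n:=c(u_n)-\hat c_n(u_n)+q(\mathcal Bu_n)-\hat q_n(\mathcal Bu_n)\to0.$$

Put $\mathcal C_n=\{\hat c_n\le0\}$ and $\mathcal Q_n=\{\hat q_n\le0\}$.

*Step 2.* Compute $v_n,h_n,m_n,u_{n+1}$ by (2).

*Step 3.* Put

$$\tau_{n+1}=\min\Big\{\tau_n,\ \frac{\varepsilon\|v_n-h_n\|}{\|\nabla g_n(v_n)-\nabla g_n(h_n)\|}\Big\},$$

with $\tau_{n+1}=\tau_n$ if the denominator vanishes.

The slopes of $\hat c_n$ and $\hat q_n$ are $\Delta_n$-subgradients. We call a run *exact* if $\Delta_n=0$ for all $n$. Algorithms 3 and 6 of [8] produce exact runs of Algorithm 1.

Put $\alpha_n=1-\xi_{n+1}\in[\alpha,1]$ and $\bar e_n=\alpha_ne_n$. Then

$$v_{n+1}=(1-\alpha_n)v_n+\alpha_n(1-\beta_n)m_n,\qquad u_n-v_n=\frac{\xi_n}{1-\xi_n}(v_n-v_{n-1}). \tag{9}$$

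Since $\xi_n\le\xi<1$, we have $u_n\to z^*$ if and only if $v_n\to z^*$.

**Assumption 2** The sequence $\{\|d_n\|^2\}$ is negligible and $\{\bar e_n\}$ is admissible.

**Remark 1** The perturbations may depend on the iterates, since Assumption 2 concerns only the sequences that actually occur. Test sequences are bounded, so $\{\bar e_n\}$ is admissible whenever $\{\|e_n\|\}$ is negligible. Thus Assumption 2 covers (3), summable perturbations, and sums of the two. Section 5 gives much larger examples.

Below, $K$ denotes a constant that may change from line to line. It may depend on the run and on a fixed $z\in\Omega$, but not on the index or the window. We put $\lambda_n=\rho\tau_n$ and

$$A_n=\big(\|v_n-h_n\|^2+\|h_n-m_n\|^2\big)^{1/2},\qquad D_n=A_n^2+g_n(h_n),\qquad \omega_n=\|d_n\|^2+\|e_n\|^2.$$

Then $\|m_n-v_n\|\le\sqrt2A_n$, and (9) gives

$$\|v_{n+1}-v_n\|^2\le4D_n+2\beta_n^2\|v_n\|^2. \tag{10}$$

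We begin with the one-step estimate.

**Lemma 3** *Let Assumption 1 hold and let $z\in\Omega$. There is $\eta>0$ such that, for large $n$,*

$$\begin{aligned}\|v_{n+1}-z\|^2\le{}&\|v_n-z\|^2-\eta D_n-2\alpha_n\beta_n\langle v_n,v_n-z\rangle+2\langle\bar e_n,v_n-z\rangle\\&+K\omega_n+K\beta_n^2(1+\|v_n\|^2).\end{aligned} \tag{11}$$

**Proof** The gradient $\nabla g_n=\mathcal B^*(\mathrm{Id}-P_{\mathcal Q_n})\mathcal B$ is $\|\mathcal B\|^2$-Lipschitz. Hence $\{\tau_n\}$ is nonincreasing and bounded below by $\min\{\tau_1,\varepsilon/\|\mathcal B\|^2\}>0$, and $\tau_n/\tau_{n+1}\to1$. Fix $\kappa\in(\rho\varepsilon,1)$. For large $n$,

$$\lambda_n\|\nabla g_n(v_n)-\nabla g_n(h_n)\|\le\kappa\|v_n-h_n\|. \tag{12}$$

As $m_n\in\mathcal C_n$, (4) gives $\lambda_n\langle\nabla g_n(v_n),h_n-m_n\rangle\le\langle v_n+d_n-h_n,h_n-m_n\rangle$. Combining this with (12) and $2\langle v_n-h_n,h_n-m_n\rangle=\|m_n-v_n\|^2-A_n^2$, we obtain

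$$2\lambda_n\langle\nabla g_n(h_n),h_n-m_n\rangle\le\|m_n-v_n\|^2-(1-\kappa)A_n^2+2\|d_n\|A_n. \tag{13}$$

Put $F_n=m_n-v_n-e_n$ and $N_n=-F_n-\lambda_n\nabla g_n(h_n)$. Since $z\in\mathcal C_n$ and $\mathcal Bz\in\mathcal Q_n$, (4) yields

$$\langle N_n,z-m_n\rangle\le0,\qquad\langle\nabla g_n(h_n),z-h_n\rangle\le-2g_n(h_n). \tag{14}$$

Furthermore,

$$\langle F_n,m_n-z\rangle=\langle N_n,z-m_n\rangle+\lambda_n\langle\nabla g_n(h_n),z-h_n\rangle+\lambda_n\langle\nabla g_n(h_n),h_n-m_n\rangle. \tag{15}$$

From (13)–(15),

$$\begin{aligned}\|m_n-z\|^2-\|v_n-z\|^2&=2\langle F_n+e_n,m_n-z\rangle-\|m_n-v_n\|^2\\&\le-(1-\kappa)A_n^2-4\lambda_ng_n(h_n)+2\langle e_n,v_n-z\rangle+3(\|d_n\|+\|e_n\|)A_n.\end{aligned}$$

For any vectors $v,m$, put $v^+=(1-\alpha_n)v+\alpha_nm-\alpha_n\beta_nm$. Expanding the last term and using convexity of the squared norm gives

$$\begin{aligned}\|v^+-z\|^2\le{}&\|v-z\|^2+\alpha_n\big(\|m-z\|^2-\|v-z\|^2\big)-2\alpha_n\beta_n\langle v,v-z\rangle\\&+2\beta_n\|m-v\|(\|v\|+\|v-z\|)+\beta_n^2\|m\|^2.\end{aligned} \tag{16}$$

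Apply this to $v_n,m_n$ and use $\|m_n\|^2\le2\|v_n\|^2+4A_n^2$. Young's inequality absorbs the terms that are linear in $A_n$, and (11) follows. ∎

**Lemma 4** *Let Assumption 1 hold and let $\{v_n\}$ be bounded. If $D_n+D_{n-1}\to0$ along a subsequence, then all weak cluster points of $\{v_n\}$ along that subsequence lie in $\Omega$.*

**Proof** By (9) and (10), the vectors $u_n-v_n$, $h_n-v_n$, $m_n-v_n$ and $\mathcal Bh_n-P_{\mathcal Q_n}\mathcal Bh_n$ tend to zero along the subsequence. By (A3), $c$ and $q$ are bounded on bounded sets. Since

$$\|\nabla\hat c_n\|\le\sup_{\|x-u_n\|\le1}c(x)-c(u_n)+\Delta_n,$$

the slopes of $\hat c_n$ are bounded. The same argument applies to $\hat q_n$. Therefore

$$c(u_n)\le\Delta_n+K\|u_n-m_n\|,\qquad q(\mathcal Bu_n)\le\Delta_n+K\|\mathcal Bu_n-P_{\mathcal Q_n}\mathcal Bh_n\|.$$

Both right sides tend to zero along the subsequence. Weak lower semicontinuity completes the proof. ∎

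We now show that the iterates are bounded.

**Lemma 5** *Under Assumptions 1 and 2, $\{v_n\}$ is bounded, and $\{D_n\}$ and $\{\|v_{n+1}-v_n\|^2\}$ are moderate.*

**Proof** By Lemma 2, $\{\omega_n\}$ is negligible. Put $X_n=\|v_n-z^*\|^2$. Since $2\langle v_n,v_n-z^*\rangle\ge X_n-\|z^*\|^2$, (11) gives, for large $n$,

$$X_{n+1}\le X_n-\eta D_n-\tfrac\alpha2\beta_nX_n+2\langle\bar e_n,v_n-z^*\rangle+K(\omega_n+\beta_n).$$

On a late window $I=[l,k]$, (7) and (10) give

$$\Big|\sum_I\langle\bar e_n,v_n-z^*\rangle\Big|\le K\Big(1+\max_I\sqrt{X_n}+\Big(\sum_ID_n\Big)^{1/2}\Big).$$

Summing over $I$ and applying Young's inequality, we find

$$X_{k+1}+\frac\eta2\sum_ID_n+\frac\alpha2\sum_I\beta_nX_n\le X_l+K\Big(1+\max_I\sqrt{X_n}\Big). \tag{17}$$

Suppose that $\{X_n\}$ is unbounded. Choose $k$ such that $R:=X_{k+1}\ge X_n$ for all $n\le k$, with $k$ and $R$ arbitrarily large. The longest window $I$ ending at $k$ is then late and has $\beta(I)\ge1/2$.

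For $n\in I$, (17) on $[n,k]$ gives $X_n\ge R-K(1+\sqrt R)\ge R/2$. Now (17) on $I$ gives $\alpha R/8\le K(1+\sqrt R)$, which is false for large $R$. So $\{X_n\}$ is bounded. The remaining claims follow from (17) and (10). ∎

The next lemma is the central step. It does not follow directly from Definition 2, because $\{v_n\}$ is not yet known to converge weakly.

**Lemma 6** *Under Assumptions 1 and 2, $\{\langle\bar e_n,v_n\rangle\}$ is negligible.*

**Proof** By Lemma 5, there is $K_0$ with $|v|_I\le K_0$ for all windows $I$.

Call a sequence *tame* if, for each $\delta>0$, there is $V$ with the following property: on every late window $I$, the sequence is uniformly within $\delta$ of a family $p$ with $\operatorname{Var}_I(p)\le V$. Let $T$ be the set of $f\in\mathcal H_1$ for which $\{\langle v_n,f\rangle\}$ is tame. As $\{v_n\}$ is bounded, $T$ is a closed linear subspace. We show that $T=\mathcal H_1$.

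For $z\in\Omega$ and a late window $I=[l,k]$, define

$$Y_n(z)=\|v_n-z\|^2-2\sum_{i=l}^{n-1}\langle\bar e_i,v_i-z\rangle\qquad(n\in I).$$

By (7), $|Y_n(z)|\le K$. By (11), $Y_{n+1}(z)-Y_n(z)\le K(\omega_n+\beta_n)$, and these upper bounds have bounded sum over $I$. Hence $\operatorname{Var}_I(Y(z))\le K$. For $z,z'\in\Omega$,

$$Y_n(z)-Y_n(z')=2\langle v_n,z'-z\rangle+\|z\|^2-\|z'\|^2-2\Big\langle\sum_{i=l}^{n-1}\bar e_i,\,z'-z\Big\rangle.$$

The last term tends to zero uniformly on late windows, because $\{\bar e_n\}$ is negligible. Thus $\Omega-\Omega\subseteq T$.

Now let $f\perp\Omega-\Omega$ and $\delta>0$. By Lemma 4 and weak compactness, there is $\theta>0$ such that, for large $n$,

$$D_n+D_{n-1}\le\theta\quad\Longrightarrow\quad|\langle v_n-z^*,f\rangle|\le\delta.$$

Since $\{D_n\}$ is moderate, the number of indices in a window with $D_n+D_{n-1}>\theta$ is bounded. Put $p_n=\langle v_n,f\rangle$ at those indices and $p_n=\langle z^*,f\rangle$ elsewhere. These families have uniformly bounded variation, so $f\in T$. Consequently $T=\mathcal H_1$.

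Fix $\gamma>0$ and take $P,M$ from (6) for the sequence $\{\bar e_n\}$. Since $P$ has finite rank, $\{Pv_n\}$ is tame. Fix $\delta>0$, and let $p$ and $V$ be as in the definition of tameness on a late window $I$.

Split $I$ into consecutive blocks, starting a new block whenever $p_n$ is more than $\delta$ away from its value at the start of the current block. There are at most $1+V/\delta$ blocks, and $\{Pv_n\}$ has diameter at most $4\delta$ on each. On each block, let $\bar v_n$ be the linear interpolant, in $n$, of the two endpoint values of $Pv_n$. By the Cauchy–Schwarz inequality, this interpolation does not increase the sum of squared increments. Therefore

$$|\bar v|_I\le K_0,\qquad\|P(v_n-\bar v_n)\|\le4\delta,\qquad\operatorname{Var}_I(\bar v)\le4K_0(1+V/\delta).$$

Apply (6) to $v-\bar v$ and (5) to $\bar v$. This gives

$$\limsup_{\min I\to\infty}\Big|\sum_I\langle\bar e_n,v_n\rangle\Big|\le2K_0\gamma+4M\delta.$$

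Let $\delta\to0$ and then $\gamma\to0$. ∎

One more lemma identifies the limit.

**Lemma 7** *Let $\{x_n\}\subset\mathcal H_1$ be bounded and let $U_n\ge0$. Assume that:*

(a) *along every subsequence on which $U_n+U_{n-1}\to0$, all weak cluster points of $\{x_n\}$ lie in $\Omega$;*

(b) *every neighbourhood of $z^*$ contains a point $z$ for which there are $\eta>0$ and a negligible real sequence $\{\chi_n\}$ such that, for large $n$,*

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\eta U_n-2\alpha_n\beta_n\langle x_n,x_n-z\rangle+\chi_n.$$

*Then $x_n\to z^*$.*

**Proof** Fix $\theta>0$. Choose $z$ in (b) with $\|z-z^*\|\le\theta$ and $\|z-z^*\|\sup_n\|x_n\|\le\theta^2/2$. Put

$$L_n=\|x_n-z\|^2+\tfrac\eta2U_{n-1},\qquad G_n=\tfrac\eta2(U_n+U_{n-1})+2\alpha_n\beta_n\langle x_n,x_n-z\rangle.$$

Then $L_{n+1}\le L_n-G_n+\chi_n$ for large $n$, and $G_n\ge-K\beta_n$.

Let $a=\alpha\theta^2/2$. We claim that $G_n\ge a\beta_n$ for all large $n$ with $L_n>4\theta^2$. Otherwise, along a subsequence, $U_n+U_{n-1}\to0$, $\liminf\|x_n-z^*\|\ge\theta$ and $\langle x_n,x_n-z\rangle<\theta^2/4$. By (a) and (4), $\liminf\langle z^*,x_n-z^*\rangle\ge0$ along this subsequence. Hence

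$$\langle x_n,x_n-z\rangle=\|x_n-z^*\|^2+\langle z^*,x_n-z^*\rangle+\langle x_n,z^*-z\rangle$$

has lower limit at least $\theta^2/2$, a contradiction.

Let $0<\gamma<a$. By Lemma 1(ii), $\sum_J(\chi_n-a\beta_n)\le\gamma-(a-\gamma)\beta(J)$ for late intervals $J$. As $L_n\ge0$ and $\sum\beta_n=\infty$, we must have $L_n\le4\theta^2$ infinitely often.

If $n$ is large and $L_n>4\theta^2$, let $l<n$ be the last index with $L_l\le4\theta^2$. Then

$$L_n\le L_{l+1}+\gamma\le4\theta^2+K\beta_l+|\chi_l|+\gamma.$$

Since $l\to\infty$ with $n$, we get $\limsup L_n\le4\theta^2$. Thus $\limsup\|x_n-z^*\|\le3\theta$, and $\theta$ is arbitrary. ∎

We can now prove the main convergence theorem.

**Theorem 1** *Under Assumptions 1 and 2, every run of Algorithm 1, exact or not, satisfies $u_n\to z^*=P_\Omega0$ strongly.*

**Proof** By Lemmas 2, 5 and 6, the sequence

$$\chi_n=2\langle\bar e_n,v_n-z^*\rangle+K\omega_n+K\beta_n^2(1+\|v_n\|^2)$$

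is negligible. Lemmas 3 and 4 therefore verify the hypotheses of Lemma 7 with $x_n=v_n$, $U_n=D_n$ and $z=z^*$. Hence $v_n\to z^*$, and so $u_n\to z^*$. ∎

**Remark 2** The first inertial sum in Algorithms 4 and 7 of [8] and the conjugate gradient correction in its Algorithms 5 and 8 are predictor perturbations. By Theorem 1, their permitted size increases from $o(\beta_n)$ to $o(\sqrt{\beta_n})$.

An interior point allows still weaker conditions.

**Theorem 2** *Let Assumption 1 hold, let $\Omega$ have an interior point, and let $d_n\to0$. If $\{\bar e_n\}$ is negligible, then every run of Algorithm 1 converges strongly to $z^*$. Conversely, if an exact run on the problem $c=0$, $q=0$ converges strongly to $z^*=0$, then $\{\bar e_n\}$ is negligible.*

**Proof** In the converse, $m_n=v_n+e_n$, so $v_{n+1}=(1-\alpha_n\beta_n)v_n+(1-\beta_n)\bar e_n$ and Lemma 1(iv) applies.

For the direct statement, define $r_1=0$ and $r_{n+1}=(1-\alpha_n\beta_n)r_n+(1-\beta_n)\bar e_n$. By Lemma 1(iv),

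$$\gamma_n:=\|r_n\|+\|e_n\|+\|d_n\|\to0.$$

With $F_n,N_n$ as in Lemma 3, put

$$x_n=v_n-r_n,\qquad\tilde m_n=x_n+F_n=m_n-r_n-e_n,\qquad U_n=\|N_n\|+\lambda_n\|\nabla g_n(h_n)\|.$$

Then $\|F_n\|\le U_n$ and $x_{n+1}=(1-\alpha_n)x_n+\alpha_n(1-\beta_n)\tilde m_n$.

Let $\Omega$ contain the ball with centre $z$ and radius $s>0$. Applying (14) to all points of this ball and using (15), we get

$$\langle F_n,m_n-z\rangle\le-sU_n+\lambda_n\langle\nabla g_n(h_n),h_n-m_n\rangle.$$

Consequently

$$\|\tilde m_n-z\|^2-\|x_n-z\|^2=2\langle F_n,\tilde m_n-z\rangle-\|F_n\|^2\le-2(s-\gamma_n)U_n+W_n,$$

where $W_n=2\lambda_n\langle\nabla g_n(h_n),h_n-m_n\rangle-\|F_n\|^2$.

By (13) and $\|m_n-v_n\|^2-\|F_n\|^2\le2\sqrt2\|e_n\|A_n$, we have $W_n\le3\gamma_nA_n-(1-\kappa)A_n^2$. So either $W_n\le0$ or $A_n\le3\gamma_n/(1-\kappa)$. In the second case, $W_n\le2U_nA_n\le K\gamma_nU_n$. In both cases, for large $n$,

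$$\|\tilde m_n-z\|^2\le\|x_n-z\|^2-sU_n. \tag{18}$$

It follows that $\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\|z\|\}$ for large $n$. Thus $\{x_n\}$, $\{v_n\}$ and $\{\tilde m_n\}$ are bounded. By (16) and (18), for large $n$,

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\tfrac{\alpha s}2U_n-2\alpha_n\beta_n\langle x_n,x_n-z\rangle+K\beta_n^2.$$

Interior points are dense in $\Omega$, so condition (b) of Lemma 7 holds.

To check (a), note that $\|m_n-v_n\|\le U_n+\|e_n\|$. Nonexpansiveness of $P_{\mathcal C_n}$ and (12) give

$$(1-\kappa)\|h_n-m_n\|\le\|m_n-v_n\|+\|d_n-e_n\|.$$

Also, $2\lambda_ng_n(h_n)\le U_n\|h_n-z\|$ by (14). Hence $D_n\to0$ along any subsequence on which $U_n\to0$, and Lemma 4 gives (a). Therefore $x_n\to z^*$, and so $v_n\to z^*$ and $u_n\to z^*$. ∎

## 4 Necessity of the perturbation conditions

The idea of this section is to make the iterates follow a prescribed test sequence.

**Lemma 8** *Let $y_n$ be unit vectors with $\{\|y_{n+1}-y_n\|^2\}$ moderate. Suppose that $\{v_n\}$ satisfies the first relation in (9), with*

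$$m_n=\langle v_n+e_n,y_n\rangle y_n$$

*for all large $n$. If $v_n\to0$, then $\{\langle\bar e_n,y_n\rangle\}$ is negligible.*

**Proof** By (9), $m_n\to0$. Since $\langle e_n,y_n\rangle=\langle m_n-v_n,y_n\rangle$ for large $n$, we have

$$\langle\bar e_n,y_n\rangle=\big(\langle v_{n+1},y_{n+1}\rangle-\langle v_n,y_n\rangle\big)+\alpha_n\beta_n\langle m_n,y_n\rangle-\langle v_{n+1},y_{n+1}-y_n\rangle.$$

The first two terms are negligible by Lemma 1(i).

Put $\theta_n=\|y_{n+1}-y_n\|$ and $w_n=\operatorname{dist}(v_n,\mathbb Ry_n)$. By (9), $\operatorname{dist}(v_{n+1},\mathbb Ry_n)\le\xi w_n$, so

$$w_{n+1}\le\xi w_n+\|v_{n+1}\|\theta_n.$$

Lemma 1(iii) shows that $\{w_n^2\}$ is negligible. As $\langle y_n,y_{n+1}-y_n\rangle=-\theta_n^2/2$, we also have

$$|\langle v_{n+1},y_{n+1}-y_n\rangle|\le\tfrac12\|v_{n+1}\|\theta_n^2+w_n\theta_n.$$

The right side is negligible, by the Cauchy–Schwarz inequality on windows. ∎

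We shall use the following vectors of $L^2(\mathbb R)$. Put $t_0=0$, $t_n=t_{n-1}+\sqrt{\beta_n}$ and

$$\psi_n(t)=(2/\pi)^{1/4}\exp\big(-(t-t_n)^2\big).$$

Then

$$\langle\psi_j,\psi_k\rangle=\exp\big(-(t_j-t_k)^2/2\big),\qquad\|\psi_{n+1}-\psi_n\|^2\le\beta_{n+1},\qquad\psi_n\rightharpoonup0. \tag{19}$$

Let $f_n$ be the normalized indicator function of the left half of $[t_{n-1},t_n]$. The sequence $\{f_n\}$ is orthonormal.

**Theorem 3** *Fix parameters satisfying (A4). Let $\{d_n\}$ and $\{e_n\}$ be sequences in a real Hilbert space $\mathcal H$ with $d_n\to0$, and regard them as sequences in $\mathcal H_1=\mathcal H_2=\mathcal H\oplus L^2(\mathbb R)$. The following statements are equivalent.*

(i) *For every problem in these spaces satisfying (A1)–(A3), every run of Algorithm 1 with these perturbations, including the inexact runs, converges strongly to the minimum-norm solution.*

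(ii) *The sequence $\{\|d_n\|^2\}$ is negligible and $\{\bar e_n\}$ is admissible.*

**Proof** Theorem 1 gives (ii)⇒(i). Assume (i), with $\mathcal H\ne\{0\}$. By the converse part of Theorem 2, $\{\bar e_n\}$ is negligible, and in particular $e_n\to0$. All runs below start from $u_1=v_0=0$.

*The corrector.* Let $\{y_n\}\subset\mathcal H$ be a test sequence. Since $\{\bar e_n\}$ is negligible, we may subtract the weak limit and rescale, so that $y_n\rightharpoonup0$ and $\|y_n\|\le1/2$. By (19),

$$\hat y_n=\Big(y_n,\sqrt{1-\|y_n\|^2}\,\psi_n\Big)$$

is a weakly null test sequence of unit vectors.

Define $u_n,v_n$ recursively by the first and last lines of (2), taking for $m_n$ the projection of $v_n+e_n$ onto the segment $[-\hat y_n,\hat y_n]$. All these sequences are bounded, and $u_n\rightharpoonup0$. Put

$$\hat c_n(x)=\frac1n\langle v_n+e_n-m_n,\,x-m_n\rangle,\qquad c=\sup_n\hat c_n,\qquad q=\hat q_n=0,\qquad\mathcal B=\mathrm{Id}.$$

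The function $c$ is convex and Lipschitz. By (4), $\hat c_j(0)\le0$ for every $j$, so $z^*=0$.

We have $|\hat c_j(u_n)|\le K/j$ for all $j,n$, and $\limsup_n\hat c_j(u_n)\le0$ for each fixed $j$. Hence $c(u_n)\to0$ and $\Delta_n\to0$. Also $\nabla g_n=0$ and $P_{\mathcal C_n}(v_n+e_n)=m_n$. We have therefore constructed a run of Algorithm 1.

By (i), $v_n\to0$ and $m_n\to0$. So, for large $n$, $m_n$ is the projection of $v_n+e_n$ onto the whole line $\mathbb R\hat y_n$. Lemma 8 shows that $\langle\bar e_n,\hat y_n\rangle=\langle\bar e_n,y_n\rangle$ is negligible. Thus $\{\bar e_n\}$ is admissible, and $\{\|e_n\|^2\}$ is negligible by Lemma 2.

*The predictor.* Let $\mathcal N$ be either the set of even indices or the set of odd indices. Choose unit vectors $\hat d_n\in\mathcal H$ with $d_n=\|d_n\|\hat d_n$, and put

$$a_n=\frac{(\hat d_n,-f_n)}{\sqrt2},\qquad c(x,w)=\|x\|,\qquad q(y)=\sup_k\langle a_k,y\rangle_+,\qquad\mathcal B=\sqrt{\varepsilon/\tau_1}\,\mathrm{Id}.$$

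Then $z^*=0$ and $\tau_n\equiv\tau_1$. Write $v_n=(x_n,w_n)$ and $\mu=\rho\varepsilon$. We choose the minorants as follows.

- For $n\notin\mathcal N$, take $\hat q_n=0$ and $\hat c_n(x,w)=\langle p_n,x\rangle$, where $p_n$ is a unit vector with $x_n+e_n=\|x_n+e_n\|p_n$. Then $m_n=(0,w_n)$. Put $\pi_n=0$.
- For $n\in\mathcal N$, take $\hat c_n=0$ and $\hat q_n=\langle a_n,\cdot\rangle$. Then $\lambda_n\nabla g_n(y)=\mu\langle a_n,y\rangle_+a_n$, and $m_n=v_n+e_n-\pi_na_n$ with $\pi_n=\mu\langle a_n,h_n\rangle_+$.

In both cases

$$w_{n+1}=(1-\alpha_n\beta_n)w_n+\alpha_n(1-\beta_n)\pi_nf_n/\sqrt2. \tag{20}$$

The second components of $u_n$ and $v_n$ are nonnegative combinations of $f_1,\dots,f_{n-1}$. For $n\in\mathcal N$ we therefore have $s_n:=\langle a_n,v_n\rangle=\langle\hat d_n,x_n\rangle/\sqrt2$ and

$$\pi_n=\mu\big(s_n-\mu(s_n)_++\|d_n\|/\sqrt2\big)_+. \tag{21}$$

Put $\pi_n^0=\mu(1-\mu)(s_n)_+$. Then $\|x_n-\pi_n^0\hat d_n/\sqrt2\|\le\|x_n\|$ and $|\pi_n-\pi_n^0|\le\|d_n\|$. It follows that, for $n\in\mathcal N$,

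$$\|x_{n+1}\|\le\|x_n\|+\|e_n\|+\min\{\pi_n,\|d_n\|\},\qquad\|x_{n+2}\|\le\xi\|x_{n+1}\|. \tag{22}$$

Since $d_n,e_n\to0$, we get $x_n\to0$. By (9), the first component of $u_n$ also tends to zero. The form of the second component shows that $\Delta_n$ is at most a constant times the norm of the first. So $\Delta_n\to0$, and this too is a run of Algorithm 1.

By (i), $w_n\to0$. Since $w_n\perp f_n$, (20) gives

$$\tfrac12\alpha_n^2(1-\beta_n)^2\pi_n^2\le\|w_{n+1}\|^2-\|w_n\|^2+2\beta_n\|w_n\|^2.$$

Hence $\{\pi_n^2\}$ is negligible. By (22) and Lemma 1(iii) with $j=2$, so is $\{\|x_n\|^2\mathbf 1_{\mathcal N}(n)\}$. Finally, (21) implies

$$\|d_n\|\le\sqrt2\,\pi_n/\mu+\|x_n\|\qquad(n\in\mathcal N).$$

Thus $\{\|d_n\|^2\mathbf 1_{\mathcal N}(n)\}$ is negligible. Adding the two parity classes proves (ii). ∎

**Remark 3** As a condition on norms, the hypothesis on $d_n$ is sharp for exact runs too. In $\ell^2$, with standard basis $\{f_n\}$, take $c=0$, $q(y)=\sup_k(-y_k)$ and $\mathcal B=\sqrt{\varepsilon/\tau_1}\,\mathrm{Id}$. Let $e_n=0$ and $d_n=-\sigma_nf_n$ with $\sigma_n\ge0$, and start from zero. By induction, $u_n$ and $v_n$ are nonnegative combinations of $f_1,\dots,f_{n-1}$, the minorant $\hat q_n(y)=-y_n$ is exact, and $m_n=v_n+\rho\varepsilon\sigma_nf_n$. The argument applied to (20) shows that $u_n\to0$ forces $\{\sigma_n^2\}$ to be negligible.

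## 5 Oscillating and orthogonal perturbations

We first give a criterion for admissibility that is easy to check.

**Lemma 9** *Let $\beta_n=(n+1)^{-b}$ with $0<b\le1$. A sequence $\{x_n\}$ is admissible if*

$$\max_{0\le j\le\beta_n^{-1/2}}\|x_n+\dots+x_{n+j}\|=o\big(\sqrt{\beta_n}\big). \tag{23}$$

**Proof** On a window $I=[l,k]$ we have $\sum_I(n+1)^{-1}\le1$, so $k+1\le3(l+1)$. Hence $\beta_k\ge\beta_l/3$, and $I$ has at most $3/\beta_l$ elements. Split $I$ into at most $4\beta_l^{-1/2}$ blocks of length at most $\lceil\beta_l^{-1/2}\rceil$. Apply (5) on each block. Since $\operatorname{Var}_I(y)\le2\beta_l^{-1/2}|y|_I$, we obtain

$$\Big|\sum_I\langle x_n,y_n\rangle\Big|\le o\big(\sqrt{\beta_l}\big)\cdot6\beta_l^{-1/2}|y|_I.$$

For a test sequence, $|y|_I$ is bounded, so the right side tends to zero. ∎

**Remark 4** Let $\beta_n=1/(n+1)$, so that (3) requires perturbations of size $o(1/n)$.

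- For constant $\xi_n$ and a fixed vector $f$, Theorem 1 applies to $d_n=n^{-p}f$ and $e_n=(-1)^nn^{-p}f$ whenever $p>1/2$.
- Suppose that $\{\bar e_n\}$ is a martingale difference sequence in a separable Hilbert space, with $\|\bar e_n\|\le n^{-p}$ and $p>3/4$. By Pinelis's inequality [22], the partial sums of martingale differences bounded by $b_i$ reach norm $r$ with probability at most $2\exp(-r^2/(2\sum b_i^2))$. Taking $r=\sqrt{\beta_n}/\log(n+1)$ and using the Borel–Cantelli lemma gives (23) almost surely. The exceptional null set does not depend on the problem.

Our last theorem shows that the exponent $3/4$ is sharp for orthogonal perturbations, already for the algorithms of [8] as they stand.

**Theorem 4** *Fix parameters satisfying (A4).*

(i) *Let $\beta_n=(n+1)^{-b}$ with $0<b\le1$, and let $\{\|d_n\|^2\}$ be negligible. If the $e_n$ are pairwise orthogonal and $\|e_n\|=o(\beta_n^{3/4})$, then every run of Algorithm 1, on every problem satisfying (A1)–(A3), converges strongly to $z^*$.*

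(ii) *For every $\{\beta_n\}$ allowed by (A4) and every $\sigma>0$, there is a problem in $L^2(\mathbb R)$ satisfying (A1)–(A3) with an exact run that does not converge strongly to $z^*$. In this run $d_n=0$, the $e_n$ are pairwise orthogonal, and $\|e_n\|=\sigma\beta_n^{3/4}$.*

**Proof** (i) For $j\le\beta_n^{-1/2}$, orthogonality gives

$$\|\bar e_n+\dots+\bar e_{n+j}\|^2\le2\beta_n^{-1/2}\sup_{i\ge n}\|e_i\|^2=o(\beta_n).$$

Lemma 9 and Theorem 1 apply.

(ii) Take $\psi_n,f_n\in L^2(\mathbb R)$ as in Section 4 and put $e_n=\sigma\beta_n^{3/4}f_n$. Starting from $u_1=v_0=0$, define $u_n,v_n$ by the first and last lines of (2), with

$$x_n=v_n+e_n,\qquad m_n=\langle x_n,\psi_n\rangle\psi_n,\qquad a_n=x_n-m_n.$$

By induction, $x_n$ is a nonnegative combination of $\psi_1,\dots,\psi_{n-1},f_n$ with a positive coefficient of $f_n$, and $u_{n+1}$ is a positive multiple of $\psi_n$.

Each $x\in\{\psi_1,\dots,\psi_{n-1},f_n\}$ satisfies

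$$\langle x,\psi_k\rangle\le\langle x,\psi_n\rangle\langle\psi_n,\psi_k\rangle\quad(k\ge n),\qquad\langle x,\psi_{n-1}\rangle\ge\langle x,\psi_n\rangle>0. \tag{24}$$

For $x=\psi_j$, this follows from (19) and $(t_k-t_j)^2\ge(t_k-t_n)^2+(t_n-t_j)^2$. For $x=f_n$, it follows because on the support of $f_n$ we have $\psi_k\le\exp(-(t_k-t_n)^2)\psi_n$ and $\psi_{n-1}\ge\psi_n$.

So (24) holds for $x=x_n$. As $\langle\psi_n,\psi_{n-1}\rangle<1$, we obtain $\langle a_n,\psi_k\rangle\le0$ for $k\ge n$ and $\langle a_n,\psi_{n-1}\rangle>0$. In other words,

$$\langle a_j,u_n\rangle\le0\quad(j<n),\qquad\langle a_n,u_n\rangle>0\quad(n\ge2).$$

Choose $\theta_j>0$ recursively, so small that $\theta_j\|a_j\|\le1$ and $\theta_j\langle a_j,u_n\rangle\le\theta_n\langle a_n,u_n\rangle$ for $2\le n<j$. Put

$$\hat c_n=\theta_n\langle a_n,\cdot\rangle,\qquad c=\sup_n\hat c_n,\qquad q=\hat q_n=0,\qquad\mathcal B=\mathrm{Id}.$$

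Then $c$ is convex and $1$-Lipschitz, and $c(0)=0$, so $z^*=0$. Moreover, $c(u_n)=\hat c_n(u_n)$ for every $n$. Since $a_n\perp m_n$, we have $P_{\mathcal C_n}x_n=m_n$. The sequences therefore form an exact run.

On the support of $f_n$, which has length $\sqrt{\beta_n}/2$, we have $\psi_n\ge(2/\pi)^{1/4}\exp(-1)$. Hence $\langle f_n,\psi_n\rangle\ge c_0\beta_n^{1/4}$ for an absolute constant $c_0>0$, and

$$\langle\bar e_n,\psi_n\rangle\ge\alpha c_0\sigma\beta_n.$$

This sequence is not negligible. By Lemma 8, $v_n\not\to0$, and therefore $u_n\not\to z^*$. ∎

**Remark 5** The sequence $\{\bar e_n\}$ in Theorem 4(ii) is negligible, because $\|\sum_I\bar e_n\|^2\le\sigma^2\sum_I\beta_n^{3/2}$. So the interior point in Theorem 2 cannot be dropped, even for exact runs. With an interior point, orthogonal corrector perturbations of size $o(\beta_n^{1/2})$ are tolerated.

## 6 Conclusion

We have replaced the $o(\beta_n)$ hypothesis in both convergence theorems of [8] by a mean-square condition on the predictor perturbations and a cancellation condition on the corrector perturbations. Among vanishing perturbations, these conditions characterize convergence on all problems, once inexact subgradients and an enlargement of the space are allowed.

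For exact subgradients, we proved sufficiency in general and the exact condition for solution sets with an interior point. We also proved that the predictor norm condition is sharp, as is the exponent $3/4$ for orthogonal corrector perturbations. We have not decided whether, for each individual sequence, admissibility remains necessary when only exact runs are considered.

## References

[1] Censor, Y. and Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numerical Algorithms*, 8, 221–239, (1994).

[2] Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Problems*, 18, 441–453, (2002).

[3] Yang, Q. The relaxed CQ algorithm solving the split feasibility problem. *Inverse Problems*, 20, 1261–1266, (2004).

[4] Qu, B. and Xiu, N. A note on the CQ algorithm for the split feasibility problem. *Inverse Problems*, 21, 1655–1665, (2005).

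[5] Dong, Q.L., Liu, L. and Yao, Y. Self-adaptive projection and contraction methods with alternated inertial terms for solving the split feasibility problem. *Journal of Nonlinear and Convex Analysis*, 23, 591–605, (2022).

[6] Malitsky, Y. Golden ratio algorithms for variational inequalities. *Mathematical Programming*, 184, 383–410, (2020).

[7] Zhang, C. and Chu, Z. New extrapolation projection contraction algorithms based on the golden ratio for pseudo-monotone variational inequalities. *AIMS Mathematics*, 8, 23291–23312, (2023).

[8] Ahmad, A., Kumam, P. and Seangwattana, T. Strong convergence multi-step inertial golden ratio-based algorithms for split feasibility problems with applications. *Mathematical Modelling and Numerical Simulation with Applications*, 5(2), 307–347, (2025).

[9] Xu, H.K. Iterative algorithms for nonlinear operators. *Journal of the London Mathematical Society*, 66, 240–256, (2002).

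[10] Boikanyo, O.A. and Moroşanu, G. A proximal point algorithm converging strongly for general errors. *Optimization Letters*, 4, 635–641, (2010).

[11] Bargetz, C., Reich, S. and Zalas, R. Convergence properties of dynamic string averaging projection methods in the presence of perturbations. arXiv:1703.07803, (2017).

[12] Dumitru, N. and Leuştean, L. Rates of metastability for a generalization of the Halpern iteration. arXiv:2611.27798, (2026).

[13] Le, B.K., Mordukhovich, B.S. and Théra, M.A. Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536, (2026).

[14] Kushner, H.J. and Clark, D.S. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer: New York, (1978).

[15] Wang, I.J., Chong, E.K.P. and Kulkarni, S.R. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Advances in Applied Probability*, 28, 784–801, (1996).

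[16] Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73, 591–597, (1967).

[17] Maingé, P.E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Analysis*, 16, 899–912, (2008).

[18] Moreau, J.J. Un cas de convergence des itérées d'une contraction d'un espace hilbertien. *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, 286, 143–144, (1978).

[19] Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Analysis*, 57, 35–61, (2004).

[20] FISTA converges only weakly. Preprint, arXiv:2612.10287, (2026).

[21] Bauschke, H.H. and Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition. Springer: Cham, (2017).

[22] Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1679–1706, (1994).
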